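\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}

\begin{document}

\title[The variance of ParRep]{The variance of the parallel replica method as a function of the number of replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parallel replica method (ParRep) estimates equilibrium averages of a Markov chain by splicing together pieces of $N$ trajectories. Assuming exact dephasing, the dependence of its asymptotic variance on $N$ is determined. The variance is a sum of Poisson integrals of positive measures, in which $N$ only fixes the point of evaluation. It therefore lies within a factor $2N-1$ of the variance with one replica, and this factor is sharp in both directions. For lazy reversible chains, in a limit of strong metastability and accurate decorrelation, the variance is at most five times that of serial simulation for every $N$, and it can exceed the serial variance by twenty percent.
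\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the statistical error of the parallel replica method, or ParRep, when it is used to compute equilibrium averages of a Markov chain. The method was introduced for this purpose by Aristoff~\cite{aristoff15}, building on Voter's parallel replica dynamics~\cite{voter} and its discrete time version~\cite{ALS}. When the chain is trapped in a metastable set, $N$ replicas are started from the quasistationary distribution (QSD) of that set, and their trajectories are spliced together until one of them escapes.

The spliced trajectory does not have the law of the chain. In~\cite{aristoff15} its contribution to a time average is shown to have the correct mean, and efficiency is measured by the {\em time speedup}, the simulated time produced per unit of wall clock time. This measure counts a unit of spliced time as equal in value to a unit of serial time. The question asked here is how much a unit of spliced time is really worth.

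Earlier analyses concern exit events and means. The exit event and the error from imperfect QSD sampling are studied in~\cite{ALS,lebris,simpson}, and diagnostics for convergence to the QSD in~\cite{binder,blassel}. Mean contributions to time averages are treated in~\cite{aristoff15,aristoff19,wang}. The closest earlier statement seems to be a remark in~\cite[Section~8.1]{aristoff19}, made for piecewise deterministic processes, that averaging over replicas likely gives a lower variance than a serial trajectory of the same length. No formula or bound for the variance appears to have been published.

Write $\sigma_N^2$ for the asymptotic variance, per unit of simulated time, with $N$ replicas. It is assumed throughout that the replicas start at independent, exact samples of the QSD, that there are finitely many metastable sets, and that a mild recurrence condition holds. Unlike in~\cite{aristoff15}, the chain is not assumed to reach the QSD within the decorrelation time. The main result is an exact formula for $\sigma_N^2$, which implies
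\[
\frac{\sigma_1^2}{2N-1}\le \sigma_N^2\le (2N-1)\,\sigma_1^2 .
\]
The formula has a converse, and both constants are sharp. In particular the variance reduction suggested in~\cite{aristoff19} fails for general Markov chains. There is a chain on nine states for which the time speedup is nearly $N$, and yet $N$ processors give a worse estimate than one processor in the same wall clock time. Two further results limit the possible gain when the QSD is reached quickly, and the possible loss for reversible chains in a metastable limit.

Section~\ref{sec:QSD} fixes notation. Section~\ref{sec:ParRep} recalls the algorithm and states the results. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} discusses the consequences. The general results are proved in the Appendix.

\section{Notation and the quasistationary distribution}\label{sec:QSD}

Let $(X_n)_{n\ge0}$ be a Markov chain with kernel $P$ on a standard Borel space, and let $\cS$ be a collection of $m<\infty$ disjoint subsets, the metastable sets. For $S\in\cS$, write $Q$ for the restriction of $P$ to $S$ and $\tau=\min\{n\ge 0:X_n\notin S\}$. Each $S$ is assumed to carry a QSD, that is, a probability measure $\nu$ on $S$ with
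\[
\nu Q=\lambda\nu,\qquad \lambda=1-p\in(0,1).
\]
Thus $\Prob_\nu(\tau>n)=\lambda^n$, and given $\tau>n$ the law of $X_n$ is $\nu$. A subscript $S$ is added to these objects when needed. Integrals are written $\nu(f)$.

Convergence to the QSD is measured by $\epsilon_S(n)\in[0,\infty]$, the infimum of all $\epsilon\ge 0$ such that
\[
|\Prob_x(X_n\in A\mid\tau>n)-\nu(A)|\le\epsilon\,\nu(A)
\]
for all $A\subset S$ and all $x\in S$ with $\Prob_x(\tau>n)>0$. For $0\le\zeta<1$, the Poisson kernel of the unit disk is
\begin{equation}\label{poisson}
K(\zeta,\theta)=\sum_{k\in\mathbb Z}\zeta^{|k|}e^{ik\theta}
=\frac{t}{t^2\cos^2(\theta/2)+\sin^2(\theta/2)},\qquad t=\frac{1-\zeta}{1+\zeta}.
\end{equation}
Integrals in $\theta$ are over the circle $\mathbb R/2\pi\mathbb Z$.

\section{The ParRep algorithm and its variance}\label{sec:ParRep}

Fix a bounded function $f$. The parameters are the number of replicas $N$, a decorrelation time $T_{corr}$, which may depend on $S$, and a polling time $T_{poll}$. The following is the algorithm of~\cite{aristoff15}, with exact dephasing.

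\begin{algorithm}\label{alg}
Start with $T_{sim}=f_{sim}=0$. To {\em record} a position $x$ is to add $f(x)$ to $f_{sim}$ and $1$ to $T_{sim}$. Repeat the following.
\begin{itemize}
\item {\bf Decorrelation Step.} Run the chain, recording each new position, until $T_{corr}$ consecutive positions (the starting point included) lie in a single $S\in\cS$.
\item {\bf Dephasing Step.} Draw $N$ independent samples of $\nu_S$.
\item {\bf Parallel Step.} From these samples run independent replicas $X^1,\dots,X^N$, and cut each into blocks of $T_{poll}$ steps. Read the first blocks of replicas $1,\dots,N$, then their second blocks, and so on. Record each new position, up to and including the first one outside $S$. Call this position $X_{acc}$, and start the next Decorrelation Step there.
\end{itemize}
\end{algorithm}

Let $\tau_{acc}$ be the number of positions recorded in a Parallel Step. By~\cite[Proposition~4.5]{ALS}, for all $N$ and $T_{poll}$,
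\begin{equation}\label{exit}
(\tau_{acc},X_{acc})\ \text{ has the law of }(\tau,X_\tau)\text{ under }\Prob_\nu .
\end{equation}
A {\em cycle} consists of a Dephasing Step, a Parallel Step and the next Decorrelation Step. The sets in which successive cycles begin form a Markov chain on $\cS$, with transition matrix $\Pi$, say. By~\eqref{exit}, the following condition does not involve $N$ or $T_{poll}$. It is in force throughout.

\begin{assumption}\label{A}
The first Decorrelation Step ends almost surely, the number of positions recorded in a cycle from any $S$ has a finite second moment, and $\Pi$ is irreducible.
\end{assumption}

This holds, for instance, if the state space is finite and $P$ and all the $Q_S$ are irreducible. The main result is the following.

\begin{theorem}\label{main}
There are numbers $\bar f$, independent of $N$, and $\sigma_N^2$ such that, along the ends of cycles,
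\[
\sqrt{T_{sim}}\left(\frac{f_{sim}}{T_{sim}}-\bar f\right)\Longrightarrow\mathcal N(0,\sigma_N^2).
\]
Moreover there are $v_{corr}\ge0$ and finite, even, nonnegative measures $\rho_S$ on the circle, all independent of $N$, such that
\begin{equation}\label{formula}
\sigma_N^2=v_{corr}+\sum_{S\in\cS}\int K\big(\lambda_S^{(N-1/2)T_{poll}},\theta\big)\,\rho_S(d\theta).
\end{equation}
Consequently, for $1\le N'\le N$,
\begin{equation}\label{harnack}
\frac{2N'-1}{2N-1}\,\sigma_{N'}^2\le\sigma_N^2\le\frac{2N-1}{2N'-1}\,\sigma_{N'}^2 .
\end{equation}
\end{theorem}

Inequality~\eqref{harnack} is a form of Harnack's inequality for positive harmonic functions. Note that $\bar f$ may differ from the equilibrium average of $f$ when decorrelation is inexact. For a finite irreducible chain, $\mu$ will denote the equilibrium measure and $\sigma^2$ the asymptotic variance of serial simulation. In general $\sigma_1^2\ne\sigma^2$, since even a single replica is restarted from the QSD. Three complements to Theorem~\ref{main} follow.

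\begin{itemize}
\item {\bf Sharpness.} Formula~\eqref{formula} has a converse, proved in Section~\ref{ex1}.

\begin{theorem}\label{converse}
Let $T_{poll}=1$, $T_{corr}\ge1$ and $p\in(0,1)$, and let $\psi\ge0$ be an even trigonometric polynomial. There are a finite, irreducible, aperiodic chain, with one metastable set and the given $p$, and a function $f$, such that $\bar f=\mu(f)$, $\sigma_1^2=\sigma^2$ and
\[
\sigma_N^2=\int K(\lambda^{N-1/2},\theta)\,\psi(\theta)\,\frac{d\theta}{2\pi}\qquad\text{for all }N .
\]
Neither constant in~\eqref{harnack} can be improved, and for every $n$ the numbers $\sigma_1^2,\dots,\sigma_n^2$ can occur in any order.
\end{theorem}

Constants are Poisson integrals, and every finite even measure is the weak limit of its Fej\'er means. So for one metastable set and $T_{poll}=1$, formula~\eqref{formula} describes exactly the pointwise closure of the possible sequences $(\sigma_N^2)_{N\ge1}$.

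\item {\bf The possible gain.} Fast convergence to the QSD improves the lower bound.

\begin{theorem}\label{gain}
For any integers $n_S\ge1$, let $\eta_S=\sum_{n\ge n_S}\epsilon_S(n)$, and suppose these sums are finite. Then
\[
\sigma_1^2\le\sigma_N^2\,\max_{S\in\cS}\Big(1+\frac{N-1}{2}(n_S+T_{poll})\log\frac1{\lambda_S}\Big)\Big(1+\frac{16\,\eta_S}{p_S}\Big).
\]
\end{theorem}

In the idealized setting of~\cite{aristoff15}, one has $\eta_S=0$ for $n_S=T_{corr}$. For small $p_S$, a substantial reduction of the variance then requires $Np_S(T_{corr}+T_{poll})$ to be at least of order one for some $S$. For such $N$ the overhead of decorrelation and polling is already comparable to the ideal wall clock time $1/(Np_S)$ of a Parallel Step.

\item {\bf Reversible chains.} Here ParRep can be compared directly with serial simulation. The number of cycles leading from $S$ to $S'$ obeys a central limit theorem, with centering $r_{SS'}T_{sim}$ and variance $v_{SS'}T_{sim}$; see Section~\ref{cycles}. Let $H$ be the largest ratio $v_{SS'}/r_{SS'}$ over pairs with $r_{SS'}>0$. By~\eqref{exit}, it does not depend on $N$ or $T_{poll}$. When $m=1$, $H$ is the variance of the cycle length divided by its squared mean.

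\begin{theorem}\label{rev}
Consider a sequence of finite, irreducible, reversible chains with $P(x,x)\ge1/2$ for all $x$. For each chain, let every $Q_S$ be irreducible and let $T_{corr}$ be the same for all $S$. Put $\bar p=\max_Sp_S$ and $\epsilon=\max_S\epsilon_S(T_{corr}-1)$, and suppose that along the sequence
\begin{equation}\label{regime}
\bar p\,T_{corr}\to0,\qquad m\,\epsilon\sqrt{1+H}\to0 .
\end{equation}
Then, uniformly in $N$, $T_{poll}$ and nonconstant $f$,
\[
\Big|\frac{\sigma_N}{\sigma}-1\Big|\le\min\Big\{2\sqrt{N\bar p\,T_{corr}},\ \sqrt{3/2}\Big\}+o(1).
\]
In particular, eventually $\sigma_N^2\le5\sigma^2$ for all $N$, $T_{poll}$ and $f$. Here $5$ cannot be replaced by a number smaller than $29/24$.
\end{theorem}

The first condition in~\eqref{regime} expresses metastability, and the second accuracy of the Decorrelation Step. The last assertion is proved in Section~\ref{ex2}.
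\end{itemize}

\section{Examples}\label{sec:ex}

Both examples have one metastable set and $T_{poll}=1$. They use Lemma~\ref{second} of the Appendix, and its notation $\xi_j$, $C_k$, $R$.

\subsection{Example 1: A shift register}\label{ex1}

By the Fej\'er--Riesz theorem, the polynomial in Theorem~\ref{converse} is $\psi(\theta)=|\sum_{l=0}^da_le^{il\theta}|^2$ with real $a_l$. Call a {\em letter} a random variable equal to $0$ with probability $p$ and to $\pm1$ with probability $\lambda/2$ each. Let $\Sigma$ be the set of words $(x_0,\dots,x_d)\in\{-1,0,1\}^{d+1}$ with $x_0\ne0$. Let $\nu$ be the law of $d+1$ independent letters conditioned to form a word of $\Sigma$.

The states are the words of $\Sigma$ together with $*,c_1,\dots,c_T$, where $T=T_{corr}$. From a word, the chain deletes the first letter and appends a new one. It moves to the resulting word if this is in $\Sigma$, and to $*$ otherwise. From $*$ it passes deterministically through $c_1,\dots,c_T$, and from $c_T$ it jumps with law $\lambda\nu+p\delta_*$. This chain is irreducible and aperiodic.

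Let $S$ contain all states but $*$. Then $\nu Q=\lambda\nu$, and $\epsilon_S(n)=0$ for $n\ge\max\{T,d+1\}$. Let $f=0$ off $\Sigma$, and on $\Sigma$ let
\[
f(x)=\sum_{l=0}^da_l\,\lambda^{-l/2}\,|x_0\cdots x_{l-1}|\,x_l .
\]
By symmetry $\bar f=\mu(f)=0$. In each cycle the Decorrelation Step records $c_1,\dots,c_T$ and adds nothing to $f_{sim}$. Since $\nu P=P(c_T,\cdot)$, the positions recorded when $N=1$ form a trajectory of the chain. Hence $\sigma_1^2=\sigma^2$.

Under $\Prob_\nu$, write $X_n=(\omega_n,\dots,\omega_{n+d})$ for $n<\tau$, where $\omega_1,\omega_2,\dots$ are independent letters and $\tau$ is the index of the first zero. The variables $e_n=\lambda^{-n/2}|\omega_1\cdots\omega_{n-1}|\,\omega_n$ are orthonormal, and
\[
\xi_j=f(X_j)1_{\tau>j}=\lambda^{j/2}\sum_la_le_{j+l},\qquad C_k=\lambda^{1+k/2}\sum_la_la_{l+k}.
\]
The mean cycle length is $T+1/p$, so~\eqref{moment} and~\eqref{seminorm} give
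\[
\sigma_N^2=\frac{\lambda}{1+pT}\int K(\lambda^{N-1/2},\theta)\,\psi(\theta)\,\frac{d\theta}{2\pi}.
\]
Rescaling $f$ gives the formula in Theorem~\ref{converse}. Three choices of $\psi$ complete its proof.

First, for $(a_0,a_1)=(1,-1)$,
\[
\frac{\sigma_N^2}{\sigma_{N'}^2}=\frac{1-\lambda^{N-1/2}}{1-\lambda^{N'-1/2}}\longrightarrow\frac{2N-1}{2N'-1}\qquad\text{as }p\to0 .
\]
Second, as $\psi$ runs through the Fej\'er kernels, $\sigma_N^2$ tends to $(1+\lambda^{N-1/2})/(1-\lambda^{N-1/2})$. Letting $p\to0$ afterwards gives the ratio $(2N'-1)/(2N-1)$. Third, let $\sum_kb_k\zeta^k$ be a polynomial with prescribed real values at the points $\lambda^{N-1/2}$, $N\le n$. Taking $\psi=C+\sum_kb_k\cos k\theta$ with $C$ large makes $\sigma_N^2-C$ take these values.\qed

\medskip
The first choice, with $T_{corr}=2$, has nine states. The sum of $f$ along a trajectory nearly telescopes, and $2N-1$ counts the loose ends: $N$ starting points and $N-1$ interrupted replicas. If, as in~\cite{aristoff15}, dephasing is charged a fixed wall clock time $T_{phase}$, the time speedup is
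\[
\frac{2+1/p}{2+T_{phase}+1/(1-\lambda^N)}\longrightarrow N\qquad\text{as }p\to0 .
\]
At equal wall clock time, the ratio of the ParRep variance to the serial variance thus tends to $2-1/N$.

\subsection{Example 2: A reversible chain}\label{ex2}

On the states $0,1,2$, let
\[
P=\begin{pmatrix}1-\delta&\delta&0\\ 1/8&1/2&3/8\\ 0&1/2&1/2\end{pmatrix},\qquad S=\{0,1\},\qquad f=(-4\delta,\,-1,\,2),
\]
with $T_{corr}=\lceil\delta^{-1/2}\rceil$ and $\delta\to0$. Here $\mu$ is proportional to $(1,8\delta,6\delta)$, $\nu(\{1\})\sim2\delta$ and $p\sim3\delta/4$.

The second eigenvalue $\lambda'$ of $Q$ tends to $1/2$, and the principal right eigenvector tends to $(1,1/4)$. Hence $\epsilon=O(\delta^{-1}(3/4)^{T_{corr}})$. From any state, with probability bounded below, the chain reaches $0$ within two steps and stays there for $T_{corr}$ steps. So the length of a Decorrelation Step has second moment $O(T_{corr}^2)$, and $H\to1$. Thus~\eqref{regime} holds.

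In the notation of Section~\ref{revproof}, $g=(0,4,8)$, $u=(4\delta,5,6)$ and $w_S\to1$. Direct computation gives
\[
\sigma^2\sim96\,\delta,\qquad\nu(\Gamma)\sim30\,\delta,\qquad C_0\sim50\,\delta,\qquad C_1\sim-5\,\delta .
\]
The function $x\mapsto\E_x[\xi_1]$ on $S$ has $\nu$-mean zero, so it is an eigenvector of $Q$ for $\lambda'$. Therefore $C_k=(\lambda')^{k-1}C_1$ for $k\ge1$. Choose $N=N(\delta)$ with $\lambda^{N-1}\to\beta\in[0,1]$. By~\eqref{moment}, $p\,\E[R^2]\sim(50-20\beta/(2-\beta))\delta$. Then~\eqref{hat} and~\eqref{close} give
\[
\frac{\sigma_N^2}{\sigma^2}\longrightarrow1+\frac5{12}\cdot\frac{1-\beta}{2-\beta}.
\]
The limit increases as replicas are added, and equals $29/24$ when $N\delta\to\infty$.

\section{Conclusion}\label{sec:con}

With exact dephasing, the number of replicas has no effect on the limit of ParRep, but it can change the variance by any factor strictly between $1/(2N-1)$ and $2N-1$. The gain in statistical efficiency over serial simulation is the time speedup multiplied by $\sigma^2/\sigma_N^2$. In the reversible setting of Theorem~\ref{rev} this correction is negligible as long as $N\bar p\,T_{corr}$ is small, which justifies the use of the time speedup there. In Example~1 the correction cancels the entire speedup.

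The best constant in Theorem~\ref{rev} is not determined here; it lies between $29/24$ and $(1+\sqrt{3/2})^2$. Dephasing by a Fleming--Viot system, which produces dependent replicas, is also not covered.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}

The proofs use several classical tools: the theorems of Herglotz and Fej\'er--Riesz and an extremal problem of Szeg\H{o} type~\cite{GS}; martingale decomposition through the Poisson equation~\cite[Chapter~17]{MT}; entrywise perturbation of stationary distributions~\cite{ocinneide}; and decomposition of flows into paths, as in~\cite{BK}. Discounted sums of autocovariances like the one in~\eqref{moment} are familiar as a regularization device~\cite{tierney}. In ParRep the discount is produced by the replicas.

\subsection{The second moment of a Parallel Step}

Fix $S$, and in this subsection write $T=T_{poll}$ and $q=\lambda^T$. Let $\varphi$ be bounded and let $\E_\nu[h(X_\tau)^2]<\infty$. For a chain started from $\nu$ define
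\[
A_n=\sum_{k=1}^{n\wedge\tau}\varphi(X_k)+h(X_\tau)1_{\tau\le n},\qquad\xi_j=A_{jT}-A_{(j-1)T},\qquad C_k=\E[\xi_1\xi_{1+k}].
\]
A superscript $i$ refers to replica $i$. Let $R$ be the sum of $\varphi$ over the positions recorded in a Parallel Step, plus $h(X_{acc})$. Define
\[
I_j^i=\prod_{l<i}1_{\tau^l>jT}\prod_{l>i}1_{\tau^l>(j-1)T},\qquad\ell_i=T\sum_{j\ge1}I_j^i .
\]
Thus $\ell_i$ is the time at which the other replicas interrupt replica $i$. It is independent of replica $i$, and is infinite if $N=1$.

\begin{lemma}\label{second}
One has $\E[R]=\E[A_\infty]$ and $\sum_i\E[1-\lambda^{\ell_i}]=1$. If $\E[R]=0$, there is an even measure $\rho\ge0$ of mass $C_0$, independent of $N$, such that $C_k=q^{k/2}\int e^{ik\theta}\rho(d\theta)$ for $k\ge 0$, and
\begin{equation}\label{moment}
\begin{split}
\E[R^2]=\sum_{i=1}^N\E\big[(A^i_{\ell_i})^2\big]&=\frac1{1-q}\sum_{k\in\mathbb Z}q^{(N-1)|k|}C_{|k|}\\
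&=\frac1{1-q}\int K(q^{N-1/2},\theta)\,\rho(d\theta).
\end{split}
\end{equation}
\end{lemma}

The identity for the mean is known~\cite{aristoff15,aristoff19}; it is included for completeness.

\begin{proof}
The sequence $(\xi_j,\xi_{j+1},\dots)$ vanishes unless $\tau>(j-1)T$. Given this event, it has the law of $(\xi_1,\xi_2,\dots)$. So
\begin{equation}\label{shift}
\E[\xi_j]=q^{j-1}\E[\xi_1],\qquad\E[\xi_j\xi_{j+k}]=q^{j-1}C_k .
\end{equation}
By the order in which blocks are read,
\[
R=\sum_iA^i_{\ell_i}=\sum_{i=1}^N\sum_{j\ge1}\xi^i_jI^i_j,
\]
and by~\eqref{shift} the series converges absolutely in $L^2$. Also
\begin{equation}\label{geom}
\E[I^i_j]=q^{(i-1)+(N-1)(j-1)},\qquad\sum_{i,j}q^{j-1}\E[I^i_j]=\frac1{1-q}.
\end{equation}
This gives $\E[R]=\E[\xi_1]/(1-q)=\E[A_\infty]$. It gives the second claim too, because $1-\lambda^{\ell_i}=(1-q)\sum_jq^{j-1}I^i_j$.

Now let $\E[R]=0$, so that every $\xi_j$ has mean zero. Let $i\ne i'$, and suppose block $j$ of replica $i$ precedes block $j'$ of replica $i'$. The only factor of $I^i_j$ involving replica $i'$ equals $1$ whenever $\xi^{i'}_{j'}\ne0$. After this factor is removed, $\xi^i_jI^i_j\,\xi^{i'}_{j'}I^{i'}_{j'}$ is the product of $\xi^{i'}_{j'}$ and a variable independent of replica $i'$. Its mean is therefore zero, which proves the first equality in~\eqref{moment}.

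Within one replica, $I^i_jI^i_{j+k}=I^i_{j+k}$, so
\[
\E[\xi^i_jI^i_j\,\xi^i_{j+k}I^i_{j+k}]=q^{j-1}\E[I^i_j]\;q^{(N-1)k}C_k .
\]
Summing with~\eqref{geom} proves the second equality.

Finally put $U_j=q^{-(j-1)/2}\xi_j$. By~\eqref{shift}, $\E[U_jU_{j+k}]=q^{-k/2}C_k$ does not depend on $j$. The real sequence $q^{-|k|/2}C_{|k|}$ is thus positive semidefinite. By Herglotz's theorem it is the sequence of Fourier coefficients of an even measure $\rho\ge0$. The third equality follows from~\eqref{poisson}.
\end{proof}

\subsection{Proof of the main result}\label{cycles}

Write $\E_S$ for expectation over a cycle that begins in $S$. Let $S'$ be the set in which it ends, $L$ the number of positions it records, and $F$ its contribution to $f_{sim}$. Let $\pi$ be the stationary law of $\Pi$, and put
\[
r_S=\pi(S)\Big/\sum_{U\in\cS}\pi(U)\E_U[L],\qquad r_{SS'}=r_S\,\Pi(S,S').
\]
For a square integrable function $Z$ of a cycle, let $m_Z=\sum_Sr_S\E_S[Z]$. Since $\Pi$ is irreducible, there is a function $k$ on $\cS$, unique up to a constant, for which
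\[
D=Z-m_ZL+k(S')-k(S)
\]
satisfies $\E_S[D]=0$ for all $S$. Define
\begin{equation}\label{seminorm}
s(Z)^2=\sum_Sr_S\,\E_S[D^2].
\end{equation}
As $D$ is linear in $Z$, $s$ is a seminorm. It vanishes on $L$ and on all differences $k(S')-k(S)$.

Given its initial set, a cycle is independent of the past. So the successive values of $D$ are martingale differences with finitely many possible conditional laws. The martingale central limit theorem and the law of large numbers give
\[
\Big(\sum_{j\le n}L_j\Big)^{-1/2}\sum_{j\le n}(Z_j-m_ZL_j)\Longrightarrow\mathcal N(0,s(Z)^2).
\]
When $Z$ indicates a transition from $S$ to $S'$, this defines $v_{SS'}=s(Z)^2$.

\begin{proof}[Proof of Theorem~\ref{main}]
Taking $Z=F$ gives the limit theorem, with $\bar f=m_F$ and $\sigma_N=s(F)$. By~\eqref{exit} and Lemma~\ref{second}, none of $\Pi$, $\E_S[L]$, $\E_S[F]$ depends on $N$. Hence neither do $r_S$, $\bar f$ and $k$.

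Let $V$ be the sum of $f-\bar f$ over the positions recorded in the Decorrelation Step, plus $k(S')-k(S)$. Put $h(x)=\E_S[V\mid X_{acc}=x]$, and define $R$ with this $h$ and $\varphi=f-\bar f$. Then
\[
D=R+\big(V-h(X_{acc})\big).
\]
The second term has mean zero given the Parallel Step, and by~\eqref{exit} its law does not depend on $N$. So $\E_S[R]=0$ and
\begin{equation}\label{split}
\sigma_N^2=v_{corr}+\sum_Sr_S\E_S[R^2],\qquad v_{corr}=\sum_Sr_S\E_S\big[(V-h(X_{acc}))^2\big].
\end{equation}
Now~\eqref{formula} follows from~\eqref{moment}.

For $\zeta=q^{N-1/2}$, the parameter $t$ in~\eqref{poisson} is
\[
t_N=\tanh\Big(\frac{2N-1}4\log\frac1q\Big).
\]
By concavity of $\tanh$ on $[0,\infty)$, $1\le t_N/t_{N'}\le(2N-1)/(2N'-1)$. By~\eqref{poisson}, $tK$ is nondecreasing in $t$ and $K/t$ is nonincreasing. So each term of~\eqref{formula} satisfies~\eqref{harnack}.
\end{proof}

\subsection{Proof of Theorem~\ref{gain}}

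\begin{lemma}\label{szego}
If $\psi\ge0$ is a trigonometric polynomial of degree at most $d$, with $d\ge1$, and $0\le\beta<1$, then
\[
\psi(0)\le\Big(1+d\,\frac{1-\beta}{1+\beta}\Big)\int K(\beta,\theta)\,\psi(\theta)\,\frac{d\theta}{2\pi}.
\]
\end{lemma}

\begin{proof}
Write $\psi=|\sum_{l=0}^da_le^{il\theta}|^2$. The integral is $a^*Ba$, where $B=(\beta^{|j-l|})_{j,l=0}^d$ is positive definite. The vector $y=(1,1-\beta,\dots,1-\beta,1)/(1+\beta)$ satisfies $By=(1,\dots,1)$. Hence $\psi(0)=|y^*Ba|^2\le(y^*By)(a^*Ba)$, and $y^*By=\sum_ly_l$ is the stated factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gain}]
Assume $N\ge2$. Fix $S$, take $R$ as in~\eqref{split}, and put $\beta=q^{N-1}$ and $W_N=\sum_k\beta^{|k|}C_{|k|}$. By~\eqref{moment} and~\eqref{split}, it is enough to bound $W_1$ by the stated multiple of $W_N$.

The function $b(x)=\E_x[\xi_1]$ has $\nu(b)=0$, so $|Q^nb|\le\epsilon_S(n)\,\nu(|b|)$ for $n\ge n_S$. Let $d=\lceil n_S/T_{poll}\rceil$. For $k>d$, the Markov property gives
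\[
|C_k|=\big|\E\big[\xi_1 1_{\tau>T_{poll}}\,(Q^{(k-1)T_{poll}}b)(X_{T_{poll}})\big]\big|\le\epsilon_S((k-1)T_{poll})\,C_0 .
\]
Thus $z:=2\sum_{k>d}|C_k|\le2\eta_SC_0$. Also $K\ge t$ in~\eqref{poisson}, so
\[
W_N\ge t_NC_0\ge t_1C_0\ge pC_0/4,\qquad\text{and hence}\qquad 2z\le16\,\eta_SW_N/p .
\]
By Lemma~\ref{second},
\[
\sum_kC_{|k|}e^{ik\theta}=\int K(q^{1/2},\theta-\theta')\,\rho(d\theta')\ge0 .
\]
So $\psi(\theta)=z+\sum_{|k|\le d}C_{|k|}e^{ik\theta}$ is nonnegative, and Lemma~\ref{szego} yields
\[
W_1\le\psi(0)\le\Big(1+d\,\frac{1-\beta}{1+\beta}\Big)(W_N+2z).
\]
To finish, use $(1-\beta)/(1+\beta)\le\frac12\log(1/\beta)$ and $dT_{poll}\le n_S+T_{poll}$.
\end{proof}

\subsection{Proof of Theorem~\ref{rev}}\label{revproof}

The hypotheses of Theorem~\ref{rev} are now in force, and all $o(1)$ terms are uniform in $f$, $N$ and $T_{poll}$. One may assume $\epsilon<1$ and $\mu(f)=0$. Solve $g-Pg=f$, and put
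\[
u=Pg,\qquad\Gamma=P(g^2)-u^2,\qquad G_S=u-\nu_S(u).
\]
Along a trajectory,
\begin{equation}\label{mart}
\sum_{k=1}^nf(X_k)=M_n+u(X_0)-u(X_n),\qquad M_n=\sum_{k=1}^n\big(g(X_k)-u(X_{k-1})\big).
\end{equation}
Here $M$ is a martingale whose $k$th increment has conditional variance $\Gamma(X_{k-1})$, and $\sigma^2=\mu(\Gamma)=\langle g,(I-P^2)g\rangle_\mu$. The spectrum of $P$ lies in $[0,1]$, where $2x^2(1-x)\le1-x^2$. Hence
\begin{equation}\label{energy}
\cE:=\langle u,(I-P)u\rangle_\mu\le\sigma^2/2 .
\end{equation}
Put $w_S=r_S/p_S$, $J_S=r_S\,\nu_S(G_S^2)$ and $J=\sum_SJ_S$. Put also
\[
\kappa=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^m=1+o(1).
\]

\subsubsection{The Decorrelation Step}

Let $Y$ be the final position of a Decorrelation Step. Condition on the time and the point $x$ at which its final sojourn begins. This shows that, given the starting point and the final set $S'$, the law of $Y$ is a mixture of the laws $\Prob_x(X_{T_{corr}-1}\in\cdot\mid\tau>T_{corr}-1)$ with $x\in S'$. So this conditional law satisfies
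\begin{equation}\label{endlaw}
(1-\epsilon)\nu_{S'}\le\operatorname{Law}(Y)\le(1+\epsilon)\nu_{S'} .
\end{equation}
Let $O_S(x)$ be the expected number of steps taken from $x$ during a cycle from $S$ with one replica. Then $\tilde\mu=\sum_Sr_SO_S$ is a probability measure. Counting only Parallel Steps shows $\tilde\mu\ge\sum_Sw_S\nu_S$.

\begin{lemma}\label{occ}
One has $\kappa^{-1}\mu\le\tilde\mu\le\kappa\mu$ and $J\le(1+o(1))\,\bar p\,T_{corr}\,\sigma^2$.
\end{lemma}

\begin{proof}
Cut a serial trajectory into cycles, each consisting of a run until exit from the current set and then a Decorrelation Step. The endpoints form a finite Markov chain. Write a stationary law of this chain as $\sum_S\pi'(S)\nu_S'$, where by~\eqref{endlaw} each $\nu'_S$ can be taken within factors $1\pm\epsilon$ of $\nu_S$.

Define $\Pi'$ and $O'_S$ like $\Pi$ and $O_S$, starting from $\nu'_S$ instead of $\nu_S$. They are within factors $1\pm\epsilon$ of $\Pi$ and $O_S$, and $\pi'\Pi'=\pi'$. The measure $\sum_S\pi'(S)O'_S$ is invariant for $P$, because the stationary cycle begins and ends with the same law. It is therefore proportional to $\mu$.

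By the Markov chain tree theorem, $\pi(S)$ is proportional to a sum of products of $m-1$ entries of $\Pi$, and $\pi'(S)$ to the same expression in $\Pi'$. So a multiple of $\mu$ lies between $(1-\epsilon)^m\tilde\mu$ and $(1+\epsilon)^m\tilde\mu$. Normalizing gives the first claim.

For the second, let $n=T_{corr}-1$. Since $\nu_S((u-c)^2)\ge\nu_S(G_S^2)$ for every constant $c$,
\begin{align*}
(1-\epsilon)\sum_Sw_S\lambda_S^n\,\nu_S(G_S^2)&\le\sum_Sw_S\,\E_{\nu_S}\big[(u(X_n)-u(X_0))^2 1_{\tau>n}\big]\\
&\le2\kappa\langle u,(I-P^n)u\rangle_\mu\le2\kappa n\,\cE\le\kappa n\sigma^2 .
\end{align*}
Now use $r_S\le\bar p\,w_S$ and $\lambda_S^n\ge1-\bar p\,T_{corr}$.
\end{proof}

From here on, $A_n$ and $R$ are defined with $\varphi=f$ and $h=G_S$. By~\eqref{mart},
\begin{equation}\label{AB}
A_n=M_{n\wedge\tau}+B_n,\qquad B_n=G_S(X_0)-G_S(X_n)1_{\tau>n},
\end{equation}
and in particular $\E_S[R]=\E[A_\infty]=0$. Define $\hat\sigma_N\ge0$ by
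\begin{equation}\label{hat}
\hat\sigma_N^2=\tilde\mu(\Gamma)+\sum_Sw_S\big(p_S\E_S[R^2]-\nu_S(\Gamma)\big).
\end{equation}

\begin{lemma}
One has
\begin{equation}\label{close}
\sigma_N=\hat\sigma_N+o(\sigma),\qquad\tilde\mu(\Gamma)=(1+o(1))\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
The second statement follows from Lemma~\ref{occ}. Let $M'$ be the sum of the martingale increments in~\eqref{mart} over the Decorrelation Step of a cycle. Then
\[
F=R+M'-G_{S'}(Y)+\nu_S(u)-\nu_{S'}(u).
\]
Under each $\E_S$, the variables $R$ and $M'$ are centered and orthogonal. Moreover
\[
\sum_Sr_S\E_S[(M')^2]=\tilde\mu(\Gamma)-\sum_Sw_S\nu_S(\Gamma).
\]
So $s(R+M')=\hat\sigma_N$, and $|\sigma_N-\hat\sigma_N|\le s(Z)$ with $Z=G_{S'}(Y)$.

Let $\bar Z(S,S')$ be the conditional mean of $Z$ given $S$ and $S'$. By~\eqref{endlaw} and stationarity of $\pi$,
\[
s(Z-\bar Z)^2\le(1+\epsilon)J,\qquad\bar Z(S,S')^2\le\epsilon^2\nu_{S'}(G_{S'}^2).
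\]
The triangle and Cauchy--Schwarz inequalities give
\[
s(\bar Z)\le\sum_{S,S'}|\bar Z(S,S')|\sqrt{Hr_{SS'}}\le m\epsilon\sqrt{HJ}.
\]
Hence $s(Z)\le(1+o(1))\sqrt J=o(\sigma)$.
\end{proof}

\subsubsection{An interrupted replica}

Fix $S$ and drop it from the notation. Let
\[
\cE_n=\frac12\sum_{x,y\in S}\mu(x)Q^n(x,y)\,(u(x)-u(y))^2 .
\]

\begin{lemma}\label{flow}
For every $n\ge1$,
\[
\sqrt{w\,\E_\nu[B_n^2]}\le\sqrt{3\kappa n\,\cE_1}+\sqrt{(1-\lambda^n)\,w\,\nu(G^2)} .
\]
\end{lemma}

\begin{proof}
Adding the exit probabilities to the diagonal of $Q$ gives a reversible stochastic matrix $\hat Q$ on $S$, with $\hat Q\ge Q$ entrywise. With inner products taken over $S$,
\[
\cE_n\le\langle u,(I-\hat Q^n)u\rangle_\mu\le n\langle u,(I-\hat Q)u\rangle_\mu=n\,\cE_1 .
\]
Let $\phi=w\nu/\mu$ on $S$. Then $0\le\phi\le\kappa$ by Lemma~\ref{occ}, and $Q\phi=\lambda\phi$ by reversibility. Define measures
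\[
\alpha(x)=w\nu(x)(1-\lambda^n),\qquad\alpha'(x)=w\nu(x)\,\Prob_x(\tau\le n).
\]
Splitting according to whether $\tau>n$ gives
\begin{equation}\label{Bsplit}
w\,\E_\nu[B_n^2]\le2\kappa\,\cE_n+\alpha'(G^2).
\end{equation}

Consider the flow that sends $\mu(x)Q^n(x,y)(\phi(x)-\phi(y))_+$ from $x$ to $y$. It is acyclic, and its net outflow at $x$ is
\[
\mu(x)\big(\phi(x)\,\Prob_x(\tau>n)-Q^n\phi(x)\big)=\alpha(x)-\alpha'(x).
\]
It can therefore be decomposed into weighted paths, possibly of length zero, whose initial points have total weight $\alpha$ and whose final points have total weight $\alpha'$. Along each path $x_0,\dots,x_l$ the function $\phi$ strictly decreases, by at most $\kappa$ in all. By the Cauchy--Schwarz inequality,
\[
(G(x_l)-G(x_0))^2\le\kappa\sum_{j=1}^l\frac{(u(x_j)-u(x_{j-1}))^2}{\phi(x_{j-1})-\phi(x_j)} .
\]
The weighted sum of the right side over all paths is at most $\kappa\,\cE_n$. Minkowski's inequality now gives $\sqrt{\alpha'(G^2)}\le\sqrt{\alpha(G^2)}+\sqrt{\kappa\,\cE_n}$. Substituting in~\eqref{Bsplit} proves the lemma.
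\end{proof}

\subsubsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{rev}]
Define
\[
\Delta^2=\sum_Sr_S\sum_{i=1}^N\E_S\big[(B^i_{\ell_i})^2\big].
\]
Since $\E_\nu[M_{n\wedge\tau}^2]=(1-\lambda^n)\nu(\Gamma)/p$, Lemma~\ref{second} gives
\[
\sum_i\E_S\big[(M^i_{\ell_i\wedge\tau^i})^2\big]=\nu_S(\Gamma)/p_S .
\]
Insert $\E_S[R^2]=\sum_i\E_S[(A^i_{\ell_i})^2]$ in~\eqref{hat}. Then~\eqref{AB} and Minkowski's inequality show $|\hat\sigma_N-\sqrt{\tilde\mu(\Gamma)}|\le\Delta$. By~\eqref{close},
\[
|\sigma_N-\sigma|\le\Delta+o(\sigma).
\]
It remains to bound $\Delta$ in two ways.

First, $\E_\nu[B_n^2]\le4\nu(G_S^2)$ for all $n\le\infty$. So by Lemma~\ref{occ},
\[
\Delta^2\le4NJ\le(4+o(1))\,N\bar p\,T_{corr}\,\sigma^2 .
\]

Second, fix $\chi\in(0,1)$. For all $0\le n\le\infty$,
\[
r_S\,\E_\nu[B_n^2]\le(1-\lambda^n)\left(\sqrt{\frac{3\kappa\,\cE_{1,S}}{1-\chi}}+2\sqrt{\frac{J_S}{\chi}}\right)^2 .
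\]
Indeed, $B_0=0$. If $1-\lambda^n>\chi$, the bound follows from $\E_\nu[B_n^2]\le4\nu(G_S^2)$. Otherwise it follows from Lemma~\ref{flow}, because $1-\lambda^n\ge np\lambda^n\ge np(1-\chi)$.

Evaluate this bound at $n=\ell_i$, which is independent of replica $i$, and use $\sum_i\E[1-\lambda^{\ell_i}]=1$. The sets are disjoint, so $\sum_S\cE_{1,S}\le\cE\le\sigma^2/2$ by~\eqref{energy}. Summing over $S$ gives
\[
\Delta\le\sigma\sqrt{\frac{3\kappa}{2(1-\chi)}}+2\sqrt{\frac J\chi}.
\]
With $\chi=\sqrt{\bar p\,T_{corr}}$, the right side is at most $(\sqrt{3/2}+o(1))\sigma$. This proves the displayed bound of the theorem. Finally $(1+\sqrt{3/2})^2<5$, and Section~\ref{ex2} gives the last assertion.
\end{proof}

\end{document}
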